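# The Limits of Optimistic Natural Policy Gradient: a Dichotomy and a Two-Action Lower Bound for Online RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic NPG (Liu et al., 2023) learns with a value-closed function class at a cost proportional to three quantities: the eluder dimension, the log covering number, and the logarithm of the number $A$ of actions. We study how far this guarantee can be extended or reduced. The answer is governed by the *star number* $\mathfrak s$, which can be finite when the eluder dimension and the covering number are both infinite. For every class closed under affine rescaling we prove a dichotomy. If $\mathfrak s$ is finite at all scales, Optimistic NPG learns within $\tilde O(\mathrm{poly}(H)\,\mathfrak s^2\log A/\epsilon^3)$ episodes. Otherwise every algorithm needs $\Omega(A)$ episodes. We then show that the square is unavoidable even with **two actions**: there is a class whose star number, eluder dimension and log covering number are all $\tilde O(d)$, and which requires $\Omega(H^3d^2/\epsilon^2)$ episodes. Earlier quadratic lower bounds for such classes use exponentially many actions. A second construction requires $\Omega(H^3\mathfrak s\log A/\epsilon^2)$ episodes, so the dependence on $\log A$ cannot be removed either.

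## 1 Introduction

Policy optimization in reinforcement learning (RL) is usually run on-policy: a batch is collected with the current policy, used for a few updates, and discarded. Liu et al. [1] showed that this is compatible with provable exploration. Given a value-closed class with eluder dimension $d_E$ and covering number $\mathcal N$, their algorithm Optimistic NPG finds an $\epsilon$-optimal policy within

$$\tilde O\big(\mathrm{poly}(H)\cdot d_E\cdot\log\mathcal N\cdot\log A\,/\,\epsilon^3\big)\tag{1}$$

episodes, where $H$ is the horizon and $A$ is the number of actions.

Later work has concentrated on the exponent of $\epsilon$. Two features of [1] raise a different issue. First, the eluder dimension is designed for adversarial sequences, while the critic of Optimistic NPG only ever sees an i.i.d. batch. The algorithm may therefore handle more classes than its analysis covers.

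Second, the evidence that $d_E\log\mathcal N$ is optimal comes from linear MDPs, where this product is $\tilde\Theta(d^2)$. The known $\Omega(d^2)$ lower bounds use a hypercube or a sphere of actions [9, 10]. There $\log A=\Omega(d)$, so (1) becomes cubic, and the softmax step ranges over exponentially many actions. These lower bounds do not address the regime in which the algorithm can actually be run. We therefore ask:

> *Which function classes can be learned at a cost **logarithmic** in the number of actions, and which factors in (1) are **unavoidable**?*

**Table 1.** Bounds for value-closed classes. Powers of $H$, burn-in terms, and logarithms of dimensions and of $1/\epsilon$ are omitted.

| Result | Type | Episodes | Actions |
|---|---|---|---|
| Optimistic NPG [1] | upper | $d_E\log\mathcal N\log A/\epsilon^3$ | any |
| Value-based methods [6, 7, 8] | upper | $d_E\log\mathcal N/\epsilon^2$ | any |
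| **Theorem 1** (Optimistic NPG) | upper | $\mathfrak s\min\{\mathfrak s,\log\mathcal N\}\log A/\epsilon^3$ | any |
| Linear MDPs [9, 10] | lower | $d^2/\epsilon^2$ | $2^{\Omega(d)}$ |
| **Theorem 2** (every affinely closed class) | lower | $\min\{A,\epsilon\,\mathfrak s\}$ | any |
| **Theorem 3** ($\mathfrak s,d_E,\log\mathcal N=\tilde O(d)$) | lower | $d^2/\epsilon^2$ | **2** |
| **Theorem 4** | lower | $\mathfrak s\log A/\epsilon^2$ | $\ge\mathrm{poly}(\mathfrak s,H)$ |

Our contributions are as follows.

- **A dichotomy.** Among classes closed under affine rescaling, Optimistic NPG learns with $O(\log A)$ episodes every class that *any* algorithm learns with $o(A)$ episodes. These are exactly the classes of finite star number. No change to the actor or the critic can enlarge this family.

- **A quadratic lower bound with two actions.** Both $\mathfrak s^2$ and the original product $d_E\log\mathcal N$ are necessary in the worst case when $A=2$. For polynomially many actions, the dimension dependence of Optimistic NPG is thus optimal among all algorithms, on-policy or not. A separate example shows that $\log A$ is necessary.

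- **Masking.** The natural hard instance for the quadratic bound has quadratic eluder dimension. We add random signs of relative size $1/\sqrt d$ to it. They reduce the eluder dimension to $\tilde O(d)$ at every scale (Lemma 4), yet reveal too little to help the learner.

Our upper and lower bounds still differ by a factor $\mathrm{poly}(H)/\epsilon$. For superpolynomial $A$, they also leave a gap between $\mathfrak s^2\log A$ and $\mathfrak s^2+\mathfrak s\log A$.

### 1.1 Related works

**Policy optimization.** Rates of order $\epsilon^{-2}$ are now known for linear MDPs [2], and for general function approximation in terms of a Bellman eluder dimension and a covering number [3]. Parametric actors are studied in [4]. Theorem 1 concerns the algorithm of [1], and its proof reuses their data-splitting and policy-stability arguments. The new part is the analysis of the critic.

**General function approximation.** Value closeness comes from [5]. The sharpest bounds under it [7, 8] have leading term $H^3d_E\log\mathcal N/\epsilon^2$, for a weighted variant of the eluder dimension. Their optimality is argued through linear MDPs, and Theorem 3 gives a lower bound of the same form with two actions. The lower bounds of [11] involve the size of a representation class. They are stated in terms of rank, which does not control the eluder dimension when the features are unknown.

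**Star number.** Hanneke and Yang [13] introduced the star number and proved a dichotomy for active learning, which is the model for Theorem 2. Its connection to disagreement regions of i.i.d. samples is developed in [14]. Foster et al. [15] defined the real-valued version used here. They related it to instance-dependent regret in contextual bandits, and bounded the disagreement coefficient by its square. Lemma 1 gives an analogous bound that is linear. Bounds for structured bandits that combine the star number with an estimation complexity appear in [16]. Separations from the eluder dimension are studied in [17, 18]. To our knowledge, no earlier guarantee for value-closed RL depends on the class through its star number alone.

## 2 Preliminaries

**MDP.** We consider episodic MDPs with a finite state set $\mathcal S$, actions $\mathcal A=[A]$ with $A\ge2$, horizon $H$, a fixed initial state $s_1$, and rewards in $[0,1]$. The value of a policy $\pi$ is $V^\pi$, and $V^\star=\max_\pi V^\pi$. The Bellman backup is
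$$(\mathcal T_hV)(s,a)=\mathbb E[r_h+V(s_{h+1})\mid s_h=s,\ a_h=a].$$

**Function approximation.** The learner knows classes $\mathcal F_h$ of functions $\mathcal S\times\mathcal A\to[0,H]$.

**Assumption 1** (value closeness [1, 5]). For every $h\in[H]$ and every $V:\mathcal S\to[0,H-h]$, we have $\mathcal T_hV\in\mathcal F_h$.

We use the range $[0,H-h]$ so that backups stay in $[0,H]$.

**Definition 1** (star number [13, 15] and eluder dimension [12]). Points $x_1,\dots,x_q$ form a *$\gamma$-star* of a class $\mathcal F$ if there are a center $f_0\in\mathcal F$ and witnesses $f_1,\dots,f_q\in\mathcal F$ with
$$\sum_{j\ne i}(f_i-f_0)(x_j)^2\le\gamma^2<(f_i-f_0)(x_i)^2\qquad\text{for all }i.$$
They form a *$\gamma$-eluder sequence* if for each $i$ some $w_i\in\mathcal F-\mathcal F$ satisfies $\sum_{j<i}w_i(x_j)^2\le\gamma^2<w_i(x_i)^2$. Let $\mathfrak s(\mathcal F,\gamma)$ and $d_E(\mathcal F,\gamma)$ be the suprema of the respective sizes over all scales $\gamma'\ge\gamma$, taken to be at least $1$.

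Every star is an eluder sequence, so $\mathfrak s\le d_E$. Both properties pass to subsequences. Neither kind of sequence contains two points that no function in the class distinguishes. We write $\mathfrak s(\gamma)$, $d_E(\gamma)$ and $\mathcal N(\gamma)$ for the maxima over $h$ of the star number, the eluder dimension and the sup-norm $\gamma$-covering number of $\mathcal F_h$.

**Learning objective.** Let $\epsilon\in(0,1]$. A learner *learns $\mathcal F$ to accuracy $\epsilon$ in $T$ episodes* if, in every MDP satisfying Assumption 1, it outputs after $T$ episodes a policy with $V^\pi\ge V^\star-\epsilon$ with probability at least $3/4$. Our lower bounds allow adaptive, randomized learners with unlimited memory and computation.

## 3 The Reach of Optimistic NPG

This section recalls the algorithm and identifies the classes that it can learn.

### 3.1 Algorithm

Optimistic NPG [1, Algorithm 1 with Subroutine 3] starts from the uniform policy $\pi^1$. For $k=1,\dots,K$ it performs three steps.

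- **Sampling.** Once every $m$ iterations, starting with the first, it replaces its data by $nH$ fresh trajectories of $\pi^k$. These are split into parts $\mathcal D_1,\dots,\mathcal D_H$ of size $n$.

- **Evaluation.** It sets $\bar V^k_{H+1}=0$ and computes, for $h=H,\dots,1$,
$$\mathcal L_h(f)=\sum_{\mathcal D_h}\big(f(s_h,a_h)-r_h-\bar V^k_{h+1}(s_{h+1})\big)^2,\qquad \mathcal B_h=\Big\{f\in\mathcal F_h:\mathcal L_h(f)\le\inf_{\mathcal F_h}\mathcal L_h+\beta\Big\},$$
$$\bar Q^k_h=\min\Big\{H-h+1,\ \sup_{f\in\mathcal B_h}f\Big\},\qquad \bar V^k_h(s)=\langle\pi^k_h(\cdot|s),\bar Q^k_h(s,\cdot)\rangle .$$

- **Update.** It sets $\pi^{k+1}_h(a|s)\propto\pi^k_h(a|s)\exp(\eta\bar Q^k_h(s,a))$.

The output is a uniformly random iterate. Apart from the parameter values, our only change is the truncation, which matches the range in Assumption 1.

### 3.2 Theoretical guarantee

**Theorem 1.** Let $\gamma=\epsilon/(120H)$, $\rho=\gamma^2/(8H\mathfrak s(\gamma))$ and $D=\min\{\mathfrak s(\rho),\,1+\ln\mathcal N(\rho)\}$. With the parameters given in Appendix A.1, Optimistic NPG learns $\mathcal F$ to accuracy $\epsilon$ in
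$$O\left(\frac{H^8\,\mathfrak s(\gamma)\,D\,\ln A}{\epsilon^3}\,\ln^2\frac{3H\mathfrak s(\gamma)D}{\epsilon}\right)$$
episodes.

The star number thus replaces *both* complexity measures in (1). We have not optimized the horizon. The exponent 8, against the 6 stated in [1], comes from adding up $H$ per-step confidence widths and is unrelated to the change of complexity measure.

### 3.3 A converse for every class

To state a converse we fix an approximation architecture and let the MDP vary. Let $\mathcal G$ be a nonempty class of functions from an arbitrary set $\mathcal X$ to $[0,1]$. Call it *affinely closed* if $u+(v-u)g\in\mathcal G$ for all $g\in\mathcal G$ and $u,v\in[0,1]$. This is the closure that backups produce when $g$ is the probability of moving to one of two states.

A *$\mathcal G$-problem* is a class of the form $\mathcal F_h=\{H\cdot g\circ\phi_h:g\in\mathcal G\}$, for any finite state set and any known input maps $\phi_h:\mathcal S\times\mathcal A\to\mathcal X$.

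**Theorem 2** (dichotomy). Fix $H$ and an affinely closed class $\mathcal G$. If
$$B:=\min\{A,\ \lfloor\epsilon\,\mathfrak s(\mathcal G,16\epsilon)/3\rfloor\}\ge132,$$
then some $\mathcal G$-problem with at most $A$ actions requires $B/8$ episodes for accuracy $\epsilon$. Consequently, exactly one of the following holds.

1. The star number $\mathfrak s(\mathcal G,\gamma)$ is finite for all $\gamma>0$. For each $\epsilon$, Optimistic NPG learns all $\mathcal G$-problems in $O(\log A)$ episodes, uniformly in the number of states.
2. The star number is infinite at some scale. For all small enough $\epsilon$ and all $A\ge132$, some $\mathcal G$-problem requires $A/8$ episodes from every learner.

Theorems 1 and 2 are proved in Appendix A.

As an illustration, let $\mathcal G$ be all monotone functions $\mathbb R\to[0,1]$. This class contains the thresholds, so its eluder dimension and covering number are infinite. Yet $\mathfrak s(\mathcal G,\gamma)\le4\lceil4/\gamma\rceil$. Indeed, a larger star would have five points whose center values lie within $\gamma/4$ of each other. The witness of their median would then deviate by more than $3\gamma/4$ at two other points, which exceeds the budget $\gamma^2$. So this class falls in case 1. Allowing two monotone pieces admits indicators of single points and gives case 2.

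## 4 Hard Examples

This section shows that the dependence of Theorem 1 on $\mathfrak s$, and its dependence on $A$, are each optimal. Proofs are in Appendix B. Throughout, $C$ and $c$ are sufficiently large and sufficiently small absolute constants.

### 4.1 A common template

We use a waiting state followed by a tree, as in [19]. Fix a power of two $p$, an integer $M$, and a set $\Gamma$ of functions $X\times\mathcal A\to[-1,1]$, where $X=[p]\times[M]$. The elements of $X$ are *contexts*, and $\{j\}\times[M]$ is *pool* $j$. Assume $H\ge32+4\log_2p$, and put
$$H_0=\lfloor H/4\rfloor,\qquad H_1=\lfloor H/2\rfloor,\qquad\Delta=8\epsilon/H_1\le1/2.$$
An instance is given by $\mu_1,\dots,\mu_{H_0}\in\Gamma\cup\{0\}$. An episode runs as follows.

1. In the initial waiting state, action 1 stays and any other action moves to the root of a complete binary tree with $p$ leaves. From step $H_0$ on, all actions move. The step $\ell\in[H_0]$ of this move is the *exit time*.
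2. In the tree, action 1 goes left and the others go right. Leaf $j$ leads to a uniformly random context in pool $j$.
3. At context $x$, action $a$ leads to an absorbing state $y\in\{-1,+1\}$ with $\mathbb E y=\Delta\mu_\ell(x,a)$. This happens at step $\ell+2+\log_2p$, so the step determines $\ell$ and the transition is Markov. At steps where contexts are unreachable, $y$ is uniform.
4. State $+1$ pays reward 1 in each of the last $H_1$ steps. All other rewards are zero.

Absorption occurs before the rewards begin. Hence
$$V^\pi=H_1/2+4\epsilon\,\mathbb E_\pi[\mu_\ell(x,a)].\tag{2}$$

Let $\mathcal H_\Gamma=\{\alpha_0+\alpha_1g:\ g\in\Gamma,\ |\alpha_0|,|\alpha_1|\le H\}$. For every $h$, let $\mathcal F_h$ consist of the $[0,H]$-valued functions that agree with a member of $\mathcal H_\Gamma$ on contexts, and elsewhere depend only on the state and on whether $a=1$.

A backup at a context equals $\frac{V(+1)+V(-1)}2+\Delta\frac{V(+1)-V(-1)}2\mu_\ell$, or just the first term. So every instance satisfies Assumption 1. The $2p+2$ other states give at most $4p+4$ distinguishable state-action pairs. Thus, for $\gamma\le1$,
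$$\mathfrak s(\gamma)\le4p+4+\mathfrak s(\mathcal H_\Gamma,\gamma),\qquad d_E(\gamma)\le4p+4+d_E(\mathcal H_\Gamma,\gamma),\qquad \ln\mathcal N(\gamma)\le\ln|\Gamma|+O\big(p\log\tfrac{2H}\gamma\big).\tag{3}$$
The class $\mathcal F$ does not depend on $\epsilon$.

### 4.2 Two actions

**Theorem 3.** Let $d\ge C$, $H\ge C\log d$ and $A\ge2$. There is a class $\mathcal F$ with
$$\max\{\mathfrak s(\gamma),\ d_E(\gamma),\ \ln\mathcal N(\gamma)\}\le Cd\log^2(dH/\gamma)\qquad\text{for all }\gamma\in(0,1]$$
that requires $cH^3d^2/\epsilon^2$ episodes for every accuracy $\epsilon\in(0,1]$.

The construction has about $d$ pools. In one of them, the better action at each context is determined by a secret key of about $d$ bits. A pool looks like noise until it has been sampled about $d/\Delta^2$ times, so the search over pools and exit times costs $H_0d^2/\Delta^2$.

If the other pools carried no signal, each pool would contribute about $d$ points to a star, and the bound would be only linear in $\mathfrak s$. We therefore let the key also determine a *mask* of amplitude $1/\sqrt d$ on all other pools. Then $\tilde O(d)$ exact values, wherever they are located, nearly determine the key. A noisy sample of the mask, however, carries only about $\Delta^2/d$ bits. Hiding the pool behind a random key follows the idea of wiretap coding [20].

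Exploration is essential to this bound. In a contextual bandit with two actions, uniform sampling and regression need only $\tilde O(\log\mathcal N/\epsilon^2)$ rounds.

### 4.3 Many actions

Under bounded eluder dimension, value-based methods avoid the factor $\log A$ [6]. Under bounded star number, no method does.

**Theorem 4.** Let $d\ge C$, $H\ge C$ and $A\ge(dH)^4$. There is a class $\mathcal F$ with $\mathfrak s(\gamma)\le4d+9$ for all $\gamma>0$ that requires $cH^3d\ln A/\epsilon^2$ episodes for every accuracy $\epsilon\in(0,1]$.

Fix $\epsilon$ and ignore powers of $H$. Theorems 1, 3 and 4 show that the worst-case complexity of classes with star number $\tilde O(d)$ is $\tilde\Theta(d^2)$ whenever $2\le A\le\mathrm{poly}(d)$. For fixed large $d$ and growing $A$, it is $\Theta(\log A)$. Optimistic NPG attains both rates.

### 4.4 Greedy optimism

Theorem 1 relies on the stochastic policies of NPG. Call a method *greedy-optimistic* if it plays a maximizer of $\sup_{f\in\mathcal B}f$, where $\mathcal B\subseteq\mathcal F$ contains every function with zero loss on the past data. For $H=1$ this includes GOLF [6].

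**Proposition 1.** For $H=1$ and every $A\ge2$, there is a class with $\mathfrak s(\gamma)\le9$ for all $\gamma>0$, and an instance of it, on which every greedy-optimistic method plays only $3/4$-suboptimal actions in its first $A-1$ episodes.

Optimistic NPG learns this class in $O(\log A)$ episodes, although it discards its data.

## 5 Conclusions

Because its critic sees only i.i.d. batches, Optimistic NPG is governed by the star number. Among affinely closed classes, it learns at logarithmic cost in $A$ everything that can be learned at sublinear cost. Its quadratic dimension dependence is necessary with two actions, and its dependence on $\log A$ is necessary at constant star number.

We have not determined whether the joint dependence is $\mathfrak s^2\log A$ or $\mathfrak s^2+\mathfrak s\log A$. Our results also do not address the remaining factor $\mathrm{poly}(H)/\epsilon$, or the cost of computing the critic.

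## A Proofs of Theorems 1 and 2

The lemmas stated in Appendices A and B are proved in Appendix C.

### A.1 Proof of Theorem 1

In the next three lemmas, $\mathcal F$ is a single class of $[0,H]$-valued functions on a finite set. For a sequence $Y$ of points, write $\|f\|_Y^2=\sum_{x\in Y}f(x)^2$. For a fixed center $f_0\in\mathcal F$, define the width
$$w_b(x;Y)=\sup\{|f(x)-f_0(x)|:\ f\in\mathcal F,\ \|f-f_0\|_Y^2\le b\}.$$

The first lemma removes the eluder dimension.

**Lemma 1** (width on i.i.d. data). Let $x$ and the $n\ge0$ points of $Y$ be i.i.d., and let $\gamma>0$.

(a) $\Pr[w_{\gamma^2}(x;Y)>\gamma]\le\mathfrak s(\mathcal F,\gamma)/(n+1)$.

(b) If $b\ge H^2$ and $n\ge1$, then $\mathbb E\,w_b(x;Y)\le\gamma+4\sqrt{\mathfrak s(\mathcal F,\gamma)\,b/n}$.

The next two remove the covering number. The class only has to be covered on the batch.

**Lemma 2** (covering a batch). Let $Y$ have length $n$, and let $J=2\mathfrak s(\mathcal F,\rho)\lceil\log_2(2n)\rceil$. The restriction of $\mathcal F$ to $Y$ has a sup-norm $\rho$-cover of size at most $\big(n(1+H\sqrt J/\rho)\big)^J$.

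**Lemma 3** (confidence set). Fix $Y=(x_1,\dots,x_n)$, and let $y_i\in[0,H]$ be independent with means $f_0(x_i)$. Let $\mathcal C$ be a $\rho$-cover of $\mathcal F$ on $Y$, with $\rho\le1$. Let $\mathcal B$ be the set of $f\in\mathcal F$ whose squared loss is within $\beta$ of the infimum. If
$$\beta\ge4nH\rho+2H^2\ln(|\mathcal C|/\delta),\tag{4}$$
then with probability at least $1-\delta$ we have $f_0\in\mathcal B$ and $\|f-f_0\|_Y^2\le4\beta$ for all $f\in\mathcal B$.

**Parameters.** Let $\iota=\ln(3H\mathfrak s(\gamma)D/\epsilon)$ and $\delta=\gamma/H$. Choose
$$n=\Big\lceil\frac{C_1H^2\mathfrak s(\gamma)D\iota^2}{\gamma^2}\Big\rceil,\quad\beta=\frac{n\gamma^2}{\mathfrak s(\gamma)},\quad\eta=\frac\gamma{H^2},\quad m=\Big\lfloor\frac1\gamma\Big\rfloor,\quad K=m\Big\lceil\frac{2H^2\ln A}\gamma\Big\rceil.$$
The number of episodes is $nHK/m$, which has the claimed order.

By Lemma 2 or by a global cover, every batch has a $\rho$-cover with $\ln(|\mathcal C|/\delta)=O(D(\iota+\ln C_1)^2)$. Also $4nH\rho=\beta/2$ and $\beta\ge C_1H^2D\iota^2$. So for a large absolute constant $C_1$, condition (4) holds and $\beta\ge H^2$.

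**Bellman residuals.** Put $e^k_h=\bar Q^k_h-\mathcal T_h\bar V^k_{h+1}$, so that $|e^k_h|\le H$. Fix $k$ and $h$, and let $t\le k$ be the latest sampling iteration. Condition on the history before that batch and on $\mathcal D_{h+1},\dots,\mathcal D_H$.

Evaluations and updates at steps after $h$ use only these parts of the batch. The conditioning therefore fixes $\bar V^k_{h+1}$, as observed in [1]. It also fixes $f_0:=\mathcal T_h\bar V^k_{h+1}$, which lies in $\mathcal F_h$ and is at most $H-h+1$.

The step-$h$ state-action pairs $Y$ in $\mathcal D_h$ are still i.i.d. under $\pi^t$. Given $Y$, the regression targets are independent with means given by $f_0$. By Lemma 3, with probability at least $1-\delta$,
$$0\le e^k_h\le w_{4\beta}(\cdot\,;Y)\quad\text{everywhere}.$$

The update rule gives $\pi^k_{h'}\le e^{\eta mH}\pi^t_{h'}\le e^{1/H}\pi^t_{h'}$ at every step $h'$. So every trajectory is at most $e$ times as likely under $\pi^k$ as under $\pi^t$. Lemma 1(b) bounds the expected width under $\pi^t$ by $9\gamma$. The failure event contributes at most $H\delta=\gamma$. Therefore
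$$\mathbb E\big[\mathbb E_{\pi^k}e^k_h\big]\le(9e+1)\gamma,\qquad\mathbb E\big[-\mathbb E_{\pi^\star}e^k_h\big]\le\gamma.\tag{5}$$

**Summation.** The policy-difference identity of [21, 22], which is Lemma 1 of [1], states that for every policy $\pi$,
$$V^\pi-\bar V^k_1(s_1)=\sum_h\mathbb E_\pi\big\langle(\pi_h-\pi^k_h)(\cdot|s_h),\bar Q^k_h(s_h,\cdot)\big\rangle-\sum_h\mathbb E_\pi e^k_h(s_h,a_h).$$
Apply it to an optimal policy $\pi^\star$ and to $\pi^k$, and subtract.

At each state and step, exponential weights with gains in $[0,H]$ has regret at most $\ln A/\eta+\eta KH^2/8$ [23, Theorem 2.2]. Since $K\ge H^2\ln A/\gamma^2$, this is at most $9K\gamma/8$. Together with (5),
$$\mathbb E\big[V^\star-V^{\pi^{\rm out}}\big]\le(9/8+9e+2)H\gamma\le30H\gamma=\epsilon/4.$$
Markov's inequality completes the proof. ∎

### A.2 Proof of Theorem 2

Take a $\gamma$-star $x_1,\dots,x_q$ of $\mathcal G$ with $16\epsilon\le\gamma<1$ and $q\epsilon/3\ge B$. Let $g_0$ be its center and $g_i$ its witnesses. Put $W_{ij}=g_i(x_j)-g_0(x_j)$. We prune the indices three times.

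1. The off-diagonal squares of $W$ sum to at most $q\gamma^2$. Keep the indices $j$ with $\sum_{i\ne j}W_{ij}^2\le2\gamma^2$. These are at least half.
2. Keep at least half of the rest on which $W_{ii}$ has a common sign. Replacing every $g$ by $1-g$ if necessary, assume $W_{ii}>\gamma$.
3. Keep at least a fraction $\gamma/9$ of the rest on which $g_0(x_i)$ lies in one interval of length $\gamma/8$.

At least $q\gamma/36\ge B$ indices remain. Use $B$ of them as actions, with $\phi_h(s,j)=x_j$.

Instance $i$ has a single state. At step 1, action $j$ gives a Bernoulli reward with mean $1/4+g_i(x_j)/2$. Later rewards are zero. Assumption 1 holds by affine closure.

We claim that any action distribution $\pi$ is $\epsilon$-optimal in at most 33 instances. If it is $\epsilon$-optimal in instance $i$, then
$$\sum_j\pi_jW_{ij}\ge W_{ii}-2\epsilon-\gamma/8\ge W_{ii}-\gamma/4.$$
At most one index has $\pi_i>1/2$. For any other such $i$ we get $\sum_{j\ne i}\pi_jW_{ij}\ge\gamma/4$, and hence $\sum_{j\ne i}\pi_jW_{ij}^2\ge\gamma^2/16$. Summed over $i$, the left side is at most $2\gamma^2$. So there are at most 32 of these indices, which proves the claim.

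Let $P_i$ be the law of $T$ episodes and the output in instance $i$, and define $P_0$ from $g_0$ in the same way. All means lie in $[1/4,3/4]$, so one pull of action $j$ contributes at most $\frac43W_{ij}^2$ to $\mathrm{KL}(P_0\|P_i)$. Therefore
$$\sum_i\mathrm{KL}(P_0\|P_i)\le\tfrac43T(1+2\gamma^2)\le4T.$$
By the Pinsker and Jensen inequalities, the average success probability is at most $33/B+\sqrt{2T/B}$. For $B\ge132$, this reaches $3/4$ only if $T\ge B/8$.

Case 2 follows at once. Case 1 follows from Theorem 1, because $\mathfrak s(\mathcal F_h,\gamma)\le\mathfrak s(\mathcal G,\gamma/H)$ for every $\mathcal G$-problem. ∎

## B Proofs for Examples

A *transcript* consists of the learner's internal randomness, its $T$ episodes, and its output.

### B.1 Proof of Theorem 3 (two actions)

Let $p$ be the power of two in $(d/2,d]$, and let $M=p^6$. For each pool $i\in[p]$ and *key* $k\in[3^p]$, we will choose a sign function $z_{i,k}:X\to\{-1,1\}$. Set
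$$g_{i,k}(j,s)=\sigma_{ij}\,z_{i,k}(j,s),\qquad\sigma_{ij}=\begin{cases}1&j=i,\\ p^{-1/2}&j\ne i.\end{cases}$$

**Lemma 4** (masking). For all large $p$, the signs can be chosen with the following two properties.

(a) For all $i,j$ and all $k\ne k'$, we have $\frac1M\sum_sz_{i,k}(j,s)z_{i,k'}(j,s)\le p^{-2}$.

(b) For every $\gamma\in(0,1]$, the class of all functions $\alpha_0+\alpha_1g_{i,k}$ on $X$ with $|\alpha_0|,|\alpha_1|\le H$ has eluder dimension $O(p\log p\,\log(pH/\gamma))$ at scale $\gamma$.

Let $\chi(1)=1$, and $\chi(a)=-1$ for $a\ne1$. Let $\Gamma$ consist of the functions $\chi(a)g_{i,k}(x)$. Splitting an eluder sequence according to $\chi(a)$ shows that $d_E(\mathcal H_\Gamma,\gamma)$ is at most twice the bound in (b). Since $\ln|\Gamma|=O(p)$, the complexity bounds of the theorem follow from (3).

**Instances.** Instance $(\ell,i,k)$ has $\mu_\ell=\chi g_{i,k}$, and $\mu_{\ell'}=0$ for $\ell'\ne\ell$. Let $P_{\ell,i,k}$ be its transcript law. Let $P_0$ be the law when all $\mu_{\ell'}$ vanish.

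The largest possible expectation in (2) is 1, so an $\epsilon$-optimal policy must achieve at least $3/4$. A policy that uses exit time $\ell$ together with pool $i$ with probability at most $1/2$ achieves at most $1/2+p^{-1/2}<3/4$.

Let $\ell_t,\ x_t=(j_t,s_t),\ a_t,\ y_t$ be the exit time, context, action and outcome of episode $t$. For a pair $(\ell,i)$, define the charge
$$c_t=\Delta^2\sigma_{ij_t}^2\mathbf 1\{\ell_t=\ell\}.$$
Let $E_{\ell,i}$ be the event that $\sum_tc_t>p$, or that the output uses $(\ell,i)$ with probability more than $1/2$. Success in instance $(\ell,i,k)$ implies $E_{\ell,i}$.

The charges of one episode, summed over all pairs $(\ell,i)$, are at most $2\Delta^2$. So on every transcript,
$$\sum_{\ell,i}\mathbf 1\{E_{\ell,i}\}\le1+2T\Delta^2/p.\tag{6}$$

**The key hides the pool.** We use the second-moment method for mixtures [24], with a stopping rule. Fix $(\ell,i)$ and let $I_t=\mathbf 1\{c_1+\dots+c_t\le p\}$. This indicator is determined before $s_t$ is drawn, and it does not involve the key. Define
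$$L_k=\prod_{t=1}^T\Big(1+I_t\,\mathbf 1\{\ell_t=\ell\}\,\Delta\,y_t\,\chi(a_t)\,g_{i,k}(x_t)\Big).$$
Then $\mathbb E_0L_k=1$, and $L_k=dP_{\ell,i,k}/dP_0$ outside $E_{\ell,i}$. Taking complements gives
$$P_{\ell,i,k}(E_{\ell,i})=\mathbb E_0\big[L_k\mathbf 1\{E_{\ell,i}\}\big].$$

Under $P_0$, condition on the past and on $(\ell_t,j_t)$. Then $s_t$ is uniform, and $y_t$ is a fair sign independent of $(s_t,a_t)$. The product of the $t$-th factors of $L_k$ and $L_{k'}$ therefore has conditional mean
$$1+I_tc_t\cdot\frac1M\sum_sz_{i,k}(j_t,s)z_{i,k'}(j_t,s)\le\exp(r\,I_tc_t),$$
where $r=1$ if $k=k'$, and $r=p^{-2}$ otherwise by Lemma 4(a). The action has dropped out because $\chi(a_t)^2=1$.

Dividing the partial products by these exponentials gives a supermartingale. Since $\sum_tI_tc_t\le p$, we obtain $\mathbb E_0[L_kL_{k'}]\le e^{rp}$. The average $\bar L=3^{-p}\sum_kL_k$ thus satisfies, for large $p$,
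$$\mathbb E_0(\bar L-1)^2\le e^{1/p}-1+(e/3)^p\le1/100.$$
By Cauchy–Schwarz,
$$3^{-p}\sum_kP_{\ell,i,k}(E_{\ell,i})\le P_0(E_{\ell,i})+1/10.$$

**Conclusion.** Average over the $H_0p$ pairs $(\ell,i)$ and use (6). A successful learner must satisfy
$$\frac34\le\frac1{10}+\frac{1+2T\Delta^2/p}{H_0p}.$$
Hence $T\ge H_0p^2/(4\Delta^2)=\Omega(H^3d^2/\epsilon^2)$. ∎

### B.2 Proof of Theorem 4 (many actions)

The instance forces a noisy binary search [25] at each exit time. Use the template with $p=M=1$. With $\mathrm{sign}(0)=0$, let $\Gamma$ consist of
$$g_{\theta,b}(a)=d^{-1/2}\,\mathrm{sign}(a-\theta)+b\,\mathbf 1\{a=\theta\},\qquad\theta\in[A],\ b\in\{0,1\}.$$

**Star number.** Suppose a star of $\mathcal H_\Gamma$ has $2d+1$ points strictly on one side of its center's threshold. The center is constant on these points. Let $x$ be their median. On these points, the witness of $x$ minus the center has the form $w=\alpha_0+\alpha_1g_{\theta,b}$.

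If $\theta\ne x$, then a neighboring point has the same value of $w$ as $x$, which is impossible in a star. If $\theta=x$, the other $2d$ points contribute
$$2d(\alpha_0^2+\alpha_1^2/d)\ge(1+d)(\alpha_0^2+\alpha_1^2/d)\ge(\alpha_0+b\alpha_1)^2=w(x)^2,$$
which is also impossible. So $\mathfrak s(\mathcal H_\Gamma,\gamma)\le4d+1$ for all $\gamma$, and (3) gives $\mathfrak s(\gamma)\le4d+9$.

**Instances.** For $\theta\in[A]^{H_0}$ and $\ell\in[H_0]$, define three transcript laws.

- Under $Q_\theta$, we have $\mu_{\ell'}=g_{\theta_{\ell'},0}$ for every $\ell'$.
- Under $P_{\theta,\ell}$, the function $\mu_\ell$ is changed to $g_{\theta_\ell,1}$. These are the hard instances.
- Under $Q_{\theta,\ell}$, the function $\mu_\ell$ is changed to $0$.

Let $E_{\ell,a}$ be the event that exit time $\ell$ and context action $a$ are used together in more than $1/(100\Delta^2)$ episodes, or by the output with probability more than $1/2$. At most $1+100T\Delta^2$ of these events occur on any transcript. As in B.1, equation (2) shows that success under $P_{\theta,\ell}$ implies $E_{\ell,\theta_\ell}$.

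Below we use that a random sign with mean $u$ has divergence at most $u^2$ from a fair sign.

**Removing the good action.** Let $P'$ follow $P_{\theta,\ell}$, except that the outcome at $(\ell,\theta_\ell)$ becomes fair after $\lfloor1/(100\Delta^2)\rfloor$ uses. The laws $P'$ and $P_{\theta,\ell}$ agree outside $E_{\ell,\theta_\ell}$, so they give this event the same probability. Moreover $\mathrm{KL}(P'\|Q_\theta)\le1/100$. By Pinsker's inequality, a successful learner has
$$Q_\theta(E_{\ell,\theta_\ell})\ge3/4-1/10>1/2\qquad\text{for all }\theta,\ell.$$

**Locating a threshold.** Draw $(\theta,\ell)$ uniformly. Let $\mathbb Q$ and $\mathbb Q'$ be its joint laws with a transcript drawn from $Q_\theta$ and $Q_{\theta,\ell}$, respectively. Write $E=E_{\ell,\theta_\ell}$.

The law $Q_\theta$ does not depend on $\ell$, so on average $T/H_0$ episodes use exit time $\ell$. The law $Q_{\theta,\ell}$ does not depend on $\theta_\ell$. Hence
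$$\mathrm{KL}(\mathbb Q\|\mathbb Q')\le\frac{T\Delta^2}{dH_0},\qquad\mathbb Q'(E)\le\frac{1+100T\Delta^2}A.$$

Suppose $T\le H_0d\ln A/(8\Delta^2)$. Since $dH\le A^{1/4}$ and $A$ is large, $\mathbb Q'(E)\le A^{-1/2}$. Data processing gives
$$\mathbb Q(E)\ln\frac1{\mathbb Q'(E)}\le\mathrm{KL}(\mathbb Q\|\mathbb Q')+\ln2.$$
Thus $\frac14\ln A\le\frac18\ln A+\ln2$, which is false for $A>256$. Therefore $T=\Omega(H^3d\ln A/\epsilon^2)$. ∎

### B.3 Proof of Proposition 1 (greedy optimism)

For $\theta\in[A]$, let $f_\theta(a)$ equal $0$ for $a<\theta$, equal $1-\theta/(4A)$ for $a=\theta$, and equal $1/2$ for $a>\theta$.

Suppose a star has five points strictly on one side of its center's threshold. The witness of the farthest one differs from the center by $1/2$ at each of the other four. These squares sum to 1, whereas any star of this class has scale less than 1. So the star number is at most 9.

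Let the rewards be deterministic and equal to $f_A$. If all actions played so far are at most $j<A$, then $f_{j+1}$ has zero loss. Its value at $j+1$ exceeds the value of every function in the class at every larger action. So the next action is at most $j+1$. By induction, the first $A-1$ actions are all below $A$. They earn $0$, while action $A$ earns $3/4$. ∎

## C Proofs of Lemmas

### C.1 Proof of Lemma 1

(a) We use the classical leave-one-out argument (compare [14]). Among the $n+1$ sampled points, call one *exposed* if its width $w_{\gamma^2}$ given the other $n$ exceeds $\gamma$. The exposed points form a $\gamma$-star centered at $f_0$. So there are at most $\mathfrak s(\mathcal F,\gamma)$ of them, and exchangeability gives the claim.

(b) Write $\mathfrak s=\mathfrak s(\mathcal F,\gamma)$. Fix $u\in[\gamma,H]$ and let $k=\lfloor nu^2/(2b)\rfloor\le n$. Let $Z$ be the subsequence of $Y$ at an independent, uniformly random set of $k$ positions.

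If $w_b(x;Y)>u$, then some $f$ has $|f(x)-f_0(x)|>u$ and $\|f-f_0\|_Y^2\le b$. For this $f$, the mean of $\|f-f_0\|_Z^2$ over the positions is at most $u^2/2$. So $w_{u^2}(x;Z)>u$ with conditional probability at least $1/2$. The points of $(x,Z)$ are i.i.d., so part (a) gives
$$\Pr[w_b(x;Y)>u]\le\frac{2\mathfrak s}{k+1}\le\frac{4\mathfrak sb}{nu^2}.$$
Integrating,
$$\mathbb E\,w_b(x;Y)\le\gamma+\int_0^\infty\min\Big\{1,\frac{4\mathfrak sb}{nu^2}\Big\}du=\gamma+4\sqrt{\mathfrak sb/n}.\qquad∎$$

### C.2 Proof of Lemma 2

Fix $f_0\in\mathcal F$ and write $\mathfrak s=\mathfrak s(\mathcal F,\rho)$. Call a point $x$ of $Y$ *unresolved* by a sequence $Z$ if $w_{\rho^2}(x;Z)>\rho$. Appending points to $Z$ cannot increase the width.

Start with $Z$ empty, and apply Lemma 1(a) to the uniform distribution on the unresolved points. It shows that some choice of $2\mathfrak s$ further points at least halves their number. After $\lceil\log_2(2n)\rceil$ rounds none is left. Pad $Z$ to length $J$.

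Define the *signature* of $f_0$ as $Z$ together with the integers $\lfloor f_0(z)\sqrt J/\rho\rfloor$ for $z\in Z$. A function $f$ with the same signature has $\|f-f_0\|_Z^2\le\rho^2$. It is therefore within $\rho$ of $f_0$ on all of $Y$. One representative per signature gives a cover of the stated size. ∎

### C.3 Proof of Lemma 3

Norms and inner products are taken on $Y$. Let $\xi_i=y_i-f_0(x_i)$. For a fixed vector $v$, Hoeffding's lemma gives
$$\mathbb E\exp\big((\langle\xi,v\rangle-\|v\|^2/8)/H^2\big)\le1.$$
So with probability at least $1-\delta$, every $g\in\mathcal C$ satisfies
$$\langle\xi,g-f_0\rangle\le\|g-f_0\|^2/8+H^2\ln(|\mathcal C|/\delta).$$
For $f\in\mathcal F$, pick $g\in\mathcal C$ within $\rho$ of it. Then $|\langle\xi,f-g\rangle|\le nH\rho$ and $\|g-f_0\|^2\le2\|f-f_0\|^2+2n\rho^2$. By (4),
$$\langle\xi,f-f_0\rangle\le\|f-f_0\|^2/4+\beta/2.$$
The squared loss $\mathcal L$ therefore satisfies
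$$\mathcal L(f)-\mathcal L(f_0)=\|f-f_0\|^2-2\langle\xi,f-f_0\rangle\ge\|f-f_0\|^2/2-\beta.$$
Taking the infimum over $f$ shows that $f_0\in\mathcal B$. For $f\in\mathcal B$ the left side is at most $\beta$, which gives $\|f-f_0\|^2\le4\beta$. ∎

### C.4 Proof of Lemma 4

Choose all signs independently and uniformly. By Hoeffding's inequality, (a) fails with probability at most $p^29^pe^{-p^2/2}=o(1)$.

For (b), write $\kappa=(i,k)$. There are at most $e^{2p}$ such indices. Let $\tau=\lceil128\ln|X|\rceil=O(\log p)$, and let $\mathrm{dist}_Y$ denote distance in the seminorm $\|\cdot\|_Y$.

**Step 1: a random function is far from a small subspace.** Fix $Y\subseteq X$ with $|Y|=q\ge256p$, and fix a subspace $W\subseteq\mathbb R^Y$ of dimension at most $2\tau$. On $Y$ we have $g_\kappa=\Sigma z_\kappa$, where $\Sigma$ is a fixed diagonal matrix with entries at least $p^{-1/2}$.

If $\mathrm{dist}_Y(g_\kappa,W)^2\le q/(2p)$, then $\mathrm{dist}_Y(z_\kappa,\Sigma^{-1}W)^2\le q/2$. The projection of $z_\kappa$ onto $\Sigma^{-1}W$ then has norm at least $\sqrt{q/2}$. Fix a $1/2$-net of the unit sphere of this subspace, of size at most $5^{2\tau}$. Some vector $u$ in the net must have $\langle u,z_\kappa\rangle\ge\sqrt{q/8}$. For large $p$, Hoeffding's inequality gives
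$$\Pr\big[\mathrm{dist}_Y(g_\kappa,W)^2\le q/(2p)\big]\le5^{2\tau}e^{-q/16}\le e^{-q/32}.\tag{7}$$

**Step 2: every large set has few exceptional indices.** We claim that the following holds with probability $1-o(1)$. For every $Y$ with $|Y|=q\ge256p$, there is a set $R$ of fewer than $2\tau$ indices such that the space $U=\mathrm{span}\{1,\ g_\kappa:\kappa\in R\}\subseteq\mathbb R^X$ satisfies
$$\mathrm{dist}_Y(g_\kappa,\ U+\mathbb Rg_{\kappa'})^2>q/(2p)\qquad\text{for all }\kappa'\text{ and all }\kappa\notin R\cup\{\kappa'\}.\tag{8}$$

Start with $R=\emptyset$. While (8) fails, add a violating pair $\kappa',\kappa$ to $R$. If this lasts $\tau$ rounds, it produces a list $\kappa_1',\kappa_1,\dots,\kappa_\tau',\kappa_\tau$. Each $\kappa_r$ differs from all earlier entries. Each $g_{\kappa_r}$ has squared distance at most $q/(2p)$ on $Y$ from the span of $1$ and the earlier functions.

For a fixed set and a fixed list, reveal the functions in order and apply (7) at each $\kappa_r$. The probability of this outcome is at most $e^{-q\tau/32}$. A union bound over sets and lists gives failure probability at most
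$$\sum_{q\ge256p}|X|^q\,e^{4p\tau}\,e^{-q\tau/32}\le\sum_{q\ge256p}e^{-q\tau/128}=o(1).$$
Fix signs for which both (a) and this claim hold.

**Step 3: late witnesses are close to $U$.** Let $x_1,\dots,x_{2q}$ be an eluder sequence at a scale $\zeta\ge\gamma$, with $q\ge256p$ and witnesses $w_l$. Its points are distinct, and $\zeta<\|w_l\|_\infty\le4H$. Take $R$ and $U$ for the set $Y=\{x_1,\dots,x_q\}$.

For $l>q$, the witness $w_l$ is a constant plus multiples of at most two of the functions $g_\kappa$. Merge equal indices, and collect the constant and the terms indexed by $R$ into $u_l\in U$. The remainder $w_l-u_l$ has at most two terms, with distinct indices outside $R$.

Let $\alpha$ be the remainder's coefficient of largest magnitude, or zero if the remainder is empty. By (8),
$$\zeta\ge\|w_l\|_Y\ge|\alpha|\sqrt{q/(2p)}.$$
Hence $\|w_l-u_l\|_\infty\le2|\alpha|\le\zeta\sqrt{8p/q}\le\zeta/2$. It follows that
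$$|u_l(x_l)|>\zeta/2,\qquad\sum_{j<l}u_l(x_j)^2\le(\zeta+4\zeta\sqrt p)^2\le25p\zeta^2,\qquad\|u_l\|_\infty\le6H.\tag{9}$$

**Step 4: an elliptical potential on $U$** (compare [26]). Let $\lambda=\zeta^2/(36H^2|X|)$. Define positive definite quadratic forms on $U$ by
$$\Lambda_l(u)=\lambda\|u\|_X^2+\sum_{j\le l}u(x_j)^2.$$
By (9), $\Lambda_{l-1}(u_l)\le26p\zeta^2$ for $l>q$. The determinant formula for a rank-one update gives
$$\frac{\det\Lambda_l}{\det\Lambda_{l-1}}=1+\sup_{u\in U\setminus\{0\}}\frac{u(x_l)^2}{\Lambda_{l-1}(u)}\ge1+\frac1{104p}.$$
Since the points are distinct, $\Lambda_{2q}\le(1+\lambda)\|\cdot\|_X^2\le(1+1/\lambda)\Lambda_q$. As $\dim U\le2\tau$, we conclude that
$$q\ln\Big(1+\frac1{104p}\Big)\le2\tau\ln\Big(1+\frac1\lambda\Big).$$
Therefore $q=O(p\log p\,\log(pH/\gamma))$, which proves (b). ∎
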